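\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}

\title{Decentralized Nonconvex Optimization beyond Strict Saddles:\\ The Privacy Cost of Higher-Order Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for private decentralized optimization exclude only those saddle points that have negative curvature. We give an algorithm that avoids all saddle points up to any prescribed order $p$ and protects its entire transcript with a finite privacy budget. For $m$ agents with $n$ records each, dimension $d$, and zero-concentrated privacy budget $\rho$, it reaches any fixed accuracy once $mn^2\rho$ is of order $d^p$. We prove that this is optimal up to a constant for every $p\ge4$, among all interactive protocols, with no limit on rounds, message length or computation. For $p=3$ the required order lies between $d^2$ and $d^3$. Strict saddles, which cost $\widetilde O(d)$, are therefore the last case whose cost is nearly linear in the dimension. At high accuracy the extra cost disappears, and the algorithm attains the gradient norm $\widetilde O((d/(mn^2\rho))^{1/3})$ of variance-reduced first-order methods. A third-order variant runs in polynomial time.
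\end{abstract}

\section{Introduction}

A network of $m$ agents that fits a common model to sensitive data has to solve
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d}F(\theta)=\frac1m\sum_{i=1}^m f_i(\theta),
\end{equation}
where $f_i$ is built from records that only agent $i$ may see. The messages may leak these records, and if $F$ is nonconvex the iterates may stall at a saddle point. Wang and Ba\c{s}ar \cite{WB} proposed to treat both problems by adding Gaussian noise to the local gradients. Their main theorem states that the resulting iteration avoids strict saddles with probability at least $1-\mu$. Their privacy guarantee is for one iteration at a time.

Strict saddles are now well understood, both in centralized \cite{Ge,Jin} and in decentralized optimization \cite{Swenson}. Under a finite total privacy budget, Arora et al.\ \cite{Arora} used variance reduction to reach gradient norm $\widetilde O((\sqrt d/(n\epsilon))^{2/3})$. Second-order guarantees were developed in \cite{Ganesh,LT,LUW}, and extended to distributed and minimax problems in \cite{Tao,Xu}. None of these excludes a point such as the origin of $\theta_1^3+\theta_2^2$. Such points can attract noisy gradient iterations with positive probability \cite{Karatapanis}, and they arise whenever three or more weights are multiplied.

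Without privacy, Anandkumar and Ge \cite{AG} showed that third-order local minima can be found in polynomial time and that the fourth-order problem is NP-hard. Cartis, Gould and Toint \cite{CGT} treated arbitrary order by minimizing Taylor models, and \cite{Achour} proves avoidance of a class of non-strict saddles by gradient flow. To our knowledge, no guarantee beyond second order, and no lower bound specific to it, has been published for private decentralized optimization.

This paper makes three contributions. 1)~We give a decentralized algorithm whose whole transcript is private and whose output is an approximate local minimum of order $p$, for any $p$ (Theorems~\ref{th:main} and~\ref{th:privacy}). No strict-saddle assumption is made. 2)~For $p=3$ we give a polynomial-time variant (Theorem~\ref{th:third}). 3)~We prove that the dependence of the budget on the dimension is optimal for every $p\ge4$, and that it is at least quadratic for $p=3$ (Theorem~\ref{th:lower}). At fixed accuracy, the required value of $mn^2\rho$ is as follows.
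\begin{center}
\begin{tabular}{c|c|c|c}
 & $p=2$ (known) & $p=3$ & $p\ge4$\\ \hline
sufficient & $\widetilde O(d)$ & $O(d^3)$ & $O(d^p)$\\
necessary & $\Omega(d)$ & $\Omega(d^2)$ & $\Omega(d^p)$
\end{tabular}
\end{center}

The lower bound is the main technical step. The link between privacy and communication complexity comes from \cite{McGregor,DR}, and the closest lower bounds we know are those of Dudeja and Hsu \cite{DH} for distributed tensor PCA. A direct-sum argument in the style of \cite{BJKS} loses a factor $d$, because a tensor of bounded operator norm can hold only about $d^{p-1}$ independent entries of constant size. To recover this factor we hide a rank-one tensor whose factors lie in a random code defined by quadratic equations. Gaussian isoperimetry then shows that an agent cannot convey much about the hidden tensor without disclosing order $d^p$ bits of its data.

Sec.~2 formulates the problem and Sec.~3 presents the algorithm. Sec.~4 proves saddle avoidance. Sec.~5 proves the privacy guarantee and its optimality, and Sec.~6 concludes. Two lemmas are proved in the appendices.

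\textbf{Notations:} For a tensor $T$ of order $j$ on $\R^d$, $\|T\|$ is the maximum of $\langle T,v_1\otimes\dots\otimes v_j\rangle$ over unit vectors, $\|T\|_F$ is the Frobenius norm, and $T[s^j]=\langle T,s^{\otimes j}\rangle$. Fixing $j-1$ indices gives a vector, called a fiber, of length at most $\|T\|$. Hence
\begin{equation}\label{eq:frob}
\|T\|_F\le d^{(j-1)/2}\|T\|.
\end{equation}
A standard Gaussian tensor has independent $N(0,1)$ entries. The positive constants $c,C$ may change from line to line and depend only on $p$ unless stated otherwise.

\section{Problem Formulation}

\subsection{Objective functions}

We identify a record with the loss function it induces, so that $f_i=\frac1n\sum_{l=1}^n\ell_{i,l}$. Fix an integer $p\ge2$.

\begin{assumption}\label{as:smooth}
Every loss $\ell$ is $p$ times differentiable, $\|\nabla^j\ell\|\le1$ on $\R^d$ for $1\le j\le p$, and $\nabla^p\ell$ is $1$-Lipschitz in the norm $\|\cdot\|$.
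\end{assumption}

\begin{assumption}\label{as:gap}
The agents know a point $\theta^0$ and a number $B$ with $F(\theta^0)-\inf F\le B$.
\end{assumption}

Other derivative bounds reduce to $1$ by scaling the losses. For $p=2$, Assumption~\ref{as:smooth} consists of the bounded gradient, Lipschitz gradient and Lipschitz Hessian conditions of \cite{WB}.

\begin{definition}
A point $\theta$ is an \emph{$(\alpha,M)$-minimum of order $p$} if
\begin{equation}\label{eq:cert}
F(\theta+s)\ge F(\theta)-\alpha\|s\|-M\|s\|^{p+1}\qquad\text{for all }s\in\R^d.
\end{equation}
\end{definition}

This is a quantitative form of the higher-order local minima of \cite{AG,CGT}. It implies $\|\nabla F(\theta)\|\le\alpha$. For $\alpha\le1$, adding \eqref{eq:cert} for $s$ and $-s$ with $\|s\|=\sqrt\alpha$ gives $\nabla^2F(\theta)\succeq-(3+2M)\sqrt\alpha\,I$, which is the usual second-order condition.

We call a stationary point a \emph{saddle of order at most $p$} if $\liminf_{s\to0}(F(\theta+s)-F(\theta))/\|s\|^p<0$; local maxima with this property are included. Strict saddles are the case $p=2$. A saddle of order at most $p$ violates \eqref{eq:cert} with $\alpha=0$. By continuity, it has a neighborhood that contains no $(\alpha,M)$-minimum once $\alpha$ is small.

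\subsection{Interaction topology}

The agents communicate over an undirected graph with weight matrix $W$.

\begin{assumption}\label{as:W}
$W$ is known to the agents, symmetric and doubly stochastic, and $\|W-\mathbf 1\mathbf 1^T/m\|<1$.
\end{assumption}

The product of the matrices $(W-wI)/(1-w)$ over the distinct eigenvalues $w\ne1$ of $W$ equals $\mathbf 1\mathbf 1^T/m$. The agents can therefore compute an exact average in at most $m-1$ exchanges with their neighbors.

\subsection{Privacy preservation in decentralized optimization}

A \emph{protocol} consists of finitely many messages. Each is drawn from a distribution that depends only on the sender's data and on the earlier messages, which also determine the sender. Public randomness can be sent as a message, and an agent's private memory is absorbed by conditioning. The output is a function of the transcript. This model contains the algorithm of \cite{WB} stopped at any iteration. The adversary sees all messages, may know all records but one, and has unlimited computing power.

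\begin{definition}[\cite{BS}]
A protocol is \emph{$\rho$-private} ($\rho$-zero-concentrated differentially private) if, for any two data sets that differ in one record, the R\'enyi divergence of order $\lambda$ between the laws of the transcripts is at most $\lambda\rho$ for all $\lambda>1$.
\end{definition}

We use two facts from \cite{BS}. A $\rho$-private protocol is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$. Also, changing $l$ records changes the law of its transcript by at most $l^2\rho$ in Kullback--Leibler divergence.

\section{The proposed decentralized optimization algorithm}

The agents maintain a common iterate $\theta$ and common estimates $T_j$ of $\nabla^jF(\theta)$. Steps are chosen from a Taylor model, as in \cite{CGT}. The estimates are updated by noisy differences and refreshed after the iterate has moved far enough, as is done for gradients in \cite{Arora,Ganesh,LT}. We make the noise variance proportional to the step length, so that privacy is paid per unit of distance travelled.

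Given $\alpha\in(0,1]$ and $\rho>0$, set
\[
a=\frac\alpha7,\qquad \Lambda=\frac Ba,\qquad \sigma_j^2=\frac{2p(1+2\Lambda)d^{j-1}}{n^2\rho},\qquad \omega(s)=a\|s\|+\|s\|^{p+1}.
\]
Every $N_{i,j}$ below is a fresh standard Gaussian tensor of order $j$, and $j$ runs from $1$ to $p$.

\medskip\noindent\rule{\textwidth}{0.5pt}\\
\textbf{Algorithm 1: Private decentralized optimization of order $p$}\\[-6pt]
\rule{\textwidth}{0.5pt}

\noindent Start from $\theta=\theta^0$.
\begin{enumerate}
\item \emph{Refresh.} Agent $i$ releases $\nabla^jf_i(\theta)+\sigma_jN_{i,j}$. Set $T_j$ to the average of these tensors.
\item \emph{Search.} Let $P(s)=\sum_{j=1}^pT_j[s^j]/j!$. By a common deterministic rule, select $s$ with
\begin{equation}\label{eq:accept}
\|s\|\ge a\quad\text{and}\quad P(s)\le-2\omega(s).
\end{equation}
If there is no such $s$, or if it would make the total path length exceed $\Lambda$, return $\theta$.
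\item \emph{Move.} Set $\theta\leftarrow\theta+s$. If the path length since the last refresh exceeds $1$, go to Step~1.
\item \emph{Track.} Agent $i$ releases $\nabla^jf_i(\theta)-\nabla^jf_i(\theta-s)+\sigma_j\sqrt{\|s\|}\,N_{i,j}$. Add the average of these tensors to $T_j$ and go to Step~2.
\end{enumerate}
\vspace{-8pt}\rule{\textwidth}{0.5pt}\medskip

The algorithm makes at most $\Lambda/a=49B/\alpha^2$ moves. The search in Step~2 uses neither data nor communication. It is computationally hard in general; Sec.~4.3 gives a polynomial-time replacement for $p=3$.

\section{Convergence Analysis}

Fix $\mu\in(0,1)$ and let $d_\mu=d+\ln((1+B/\alpha^2)/\mu)$. Throughout this section Assumptions~\ref{as:smooth}--\ref{as:W} hold and, for a sufficiently large $C$,
\begin{equation}\label{eq:budget}
mn^2\rho\ \ge\ C\Big(1+\frac B\alpha\Big)\frac{d_\mu}{\alpha^2}\big(1+d\alpha^{2/p}\big)^{p-1}.
\end{equation}

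\subsection{Accuracy of the common model}

\begin{lemma}\label{lem:model}
With probability at least $1-\mu$, at every execution of Step~2 we have $\|T_j-\nabla^jF(\theta)\|\le\frac12a^{(p+1-j)/p}$ for all $j$, and
\begin{equation}\label{eq:model}
|F(\theta+s)-F(\theta)-P(s)|\le\omega(s)\qquad\text{for all }s.
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$, unit vectors $v_1,\dots,v_j$, and an iteration number. Suppose a refresh occurs at that iteration. Until the next refresh, $\langle T_j-\nabla^jF(\theta),v_1\otimes\dots\otimes v_j\rangle$ is a martingale with conditionally Gaussian increments, whose conditional variances sum to at most $2\sigma_j^2/m$. Its modulus ever exceeds $t$ with probability at most $2\exp(-mt^2/(4\sigma_j^2))$.

The norm of a tensor is at most twice its maximum over a $1/(2p)$-net in each factor, and such a net needs at most $(1+4p)^d$ points. A union bound over the nets, the orders and the iteration numbers gives, with probability at least $1-\mu$,
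\[
\|T_j-\nabla^jF(\theta)\|\le C\sigma_j\sqrt{d_\mu/m}
\]
throughout the run. By \eqref{eq:budget} this implies the first claim.

For $1\le j\le p$ we have $a^{(p+1-j)/p}\|s\|^j\le\omega(s)$, and the Taylor remainder is at most $\|s\|^{p+1}/(p+1)!$. Since $\frac12\sum_{j\le p}1/j!+1/(p+1)!\le1$, \eqref{eq:model} follows.
\end{proof}

\subsection{Avoidance of saddle points of order $p$}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:smooth}--\ref{as:W} and \eqref{eq:budget}, with probability at least $1-\mu$ Algorithm~1 returns an $(\alpha,3)$-minimum $\theta$ of order $p$ with $F(\theta)\le F(\theta^0)$.
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:model}. A step satisfying \eqref{eq:accept} lowers $F$ by at least $\omega(s)\ge a\|s\|$. By Assumption~\ref{as:gap}, no such step can make the path longer than $\Lambda$. The algorithm therefore stops only when \eqref{eq:accept} has no solution, and then
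\[
F(\theta+s)-F(\theta)\ge-3\omega(s)\qquad\text{whenever }\|s\|\ge a.
\]
Take $s$ of length $a$ along $-\nabla F(\theta)$. The left side is at most $-a\|\nabla F(\theta)\|+a^2/2$ and the right side is at least $-6a^2$, so $\|\nabla F(\theta)\|\le6.5a$. For $\|s\|<a$ this gives $F(\theta+s)-F(\theta)\ge-7a\|s\|$. The two ranges together yield \eqref{eq:cert}.
\end{proof}

\begin{remark}
If $\alpha\le\min\{B,d^{-p/2}\}$, then \eqref{eq:budget} reduces to $\alpha\ge C(Bd_\mu/(mn^2\rho))^{1/3}$. For $m=1$ this is the rate obtained in \cite{Arora} for first-order stationarity alone. In this range the order $p$ affects only the constant.
\end{remark}

\begin{remark}
If the total budget may be unbounded, as in \cite{WB}, one obtains an exact statement. Let $F$ be coercive and run Algorithm~1 for $t=1,2,\dots$ with $\alpha=\mu=2^{-t}$. By the Borel--Cantelli lemma, almost surely the outputs are bounded and every accumulation point satisfies \eqref{eq:cert} with $\alpha=0$. No accumulation point is then a saddle of order at most $p$. Each individual message can be kept at any prescribed privacy level, by replacing a Gaussian release with several noisier copies and averaging them.
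\end{remark}

\subsection{Avoidance of third-order saddle points in polynomial time}

Let $p=3$ and $r=a^{1/3}$. Symmetrize $T_2$ and $T_3$, which changes neither $P$ nor the bounds of Lemma~\ref{lem:model}. Let $e_i$ be orthonormal eigenvectors of $T_2$, with eigenvalues $\lambda_i$. Restrict the search in Step~2 to the $O(d^3)$ candidates
\[
-a\frac{T_1}{\|T_1\|}\ \ (\text{if }T_1\ne0),\qquad \pm re_i,\qquad \pm t_{ijk}\frac{e_i\pm e_j\pm e_k}{\|e_i\pm e_j\pm e_k\|},
\]
where $t_{ijk}^2=\max\{r^2,\lambda_i,\lambda_j,\lambda_k\}$. The idea of comparing third derivatives with the Hessian spectrum is from \cite{AG}.

\begin{theorem}\label{th:third}
Under the conditions of Theorem~\ref{th:main}, this variant returns an $(\alpha,Cd^3)$-minimum of order $3$ with probability at least $1-\mu$.
\end{theorem}

\begin{proof}
As before, on the event of Lemma~\ref{lem:model} the algorithm stops only when every candidate has $P(s)>-2\omega(s)$. On that event $\|T_2\|,\|T_3\|\le3/2$, so the first candidate gives $\|T_1\|\le5a$. If both $s$ and $-s$ are rejected and $\|s\|\ge r$, then
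\[
\big|T_1[s]+T_3[s^3]/6\big|\le T_2[s^2]/2+4\|s\|^4.
\]
The second group of candidates thus gives $\lambda_i\ge-8r^2$. The third gives $|T_3[(e_i\pm e_j\pm e_k)^3]|\le Ct_{ijk}$, and polarization yields $|\langle T_3,e_i\otimes e_j\otimes e_k\rangle|\le Ct_{ijk}$.

Put $b_i=\lambda_i+9r^2\ge\max\{r^2,\lambda_i\}$, so that $t_{ijk}\le\sqrt{b_i}+\sqrt{b_j}+\sqrt{b_k}$. Let $H(s)=\sum_ib_i\langle s,e_i\rangle^2$. By Cauchy--Schwarz, $|T_3[s^3]|\le Cd^{3/2}\|s\|^2\sqrt{H(s)}$. Hence, for all $s$,
\[
P(s)\ge-5a\|s\|-\tfrac92r^2\|s\|^2+\tfrac12H(s)-Cd^{3/2}\|s\|^2\sqrt{H(s)}\ge-6a\|s\|-Cd^3\|s\|^4.
\]
Now apply \eqref{eq:model}.
\end{proof}

\section{Privacy Analysis}

\subsection{Privacy of the whole transcript}

\begin{theorem}\label{th:privacy}
Under Assumption~\ref{as:smooth}, Algorithm~1 and its variant are $\rho$-private.
\end{theorem}

\begin{proof}
All messages are functions of the releases in Steps 1 and 4. Change one record of agent $i$ and condition on the earlier releases. By \eqref{eq:frob}, the mean of that agent's release of order $j$ moves in Frobenius norm by at most $2d^{(j-1)/2}/n$ in Step~1, and by at most $\|s\|$ times this amount in Step~4.

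Given the past, the log-likelihood ratio of a step is therefore $N(\gamma,2\gamma)$, where $\gamma\le\rho/(1+2\Lambda)$ in Step~1 and $\gamma\le\rho\|s\|/(1+2\Lambda)$ in Step~4. Every run has at most $1+\Lambda$ refreshes and path length at most $\Lambda$, so $\sum\gamma\le\rho$ surely. If $L$ is the total log-likelihood ratio, successive conditioning gives $\E\exp((\lambda-1)L-\lambda(\lambda-1)\sum\gamma)=1$. Thus $\E e^{(\lambda-1)L}\le e^{\lambda(\lambda-1)\rho}$.
\end{proof}

\subsection{Optimality of the privacy budget}

\begin{theorem}\label{th:lower}
Let $p\ge3$ and $M\ge1$. There are positive constants $c,\alpha_0,m_0,d_0$, depending only on $p$ and $M$, with the following property. Let $\alpha\le\alpha_0$, $m\ge m_0$, $d\ge d_0$ and $n\ge1$. Suppose a $\rho$-private protocol returns an $(\alpha,M)$-minimum of order $p$, with probability at least $1/2$, on every data set that satisfies Assumptions~\ref{as:smooth} and~\ref{as:gap} with $B=\alpha$. Then, on any graph,
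\[
m\rho\,\big(1+n\alpha^{1/p}\big)^2\ \ge\ \begin{cases}c\,d^p,&p\ge4,\\ c\,d^2,&p=3.\end{cases}
\]
\end{theorem}

\begin{proof}
Put $\tau=\alpha^{1/p}$ and $\theta^0=0$. In this proof constants may also depend on $M$. We will choose constants $K$ and $b$, and afterwards take $\alpha_0$ small, $d_0$ large and $m_0=K$. The letter $C$ never depends on $K$, $b$, or the constant $N$ of Step~3.

\emph{Step 1: encoding tensors as data.}
Let $h\le d/p$, and let $u_1,\dots,u_p\in\R^h$ be disjoint blocks of coordinates of $y\in\R^d$. For a tensor $X$ of order $p$ on $\R^h$, write $X(y)=\langle X,u_1\otimes\dots\otimes u_p\rangle$. By the net argument of Lemma~\ref{lem:model}, there is $C_0\ge4$ such that a standard Gaussian tensor $G$ satisfies
\begin{equation}\label{eq:gnorm}
\Pr\big(\|G\|>C_0\sqrt h/2\big)\le e^{-h}.
\end{equation}

Let $\chi$ be a smooth radial cutoff, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Let $\psi$ be a radial function that equals $c_p\|\theta\|^{p+1}$ on the unit ball, is smooth away from $0$, has radial derivative at least $c$ outside the unit ball, and is affine in $\|\theta\|$ for $\|\theta\|\ge2$. Scale it so that $3\psi$ satisfies Assumption~\ref{as:smooth}. The derivative bounds of these radial functions do not depend on $d$. Let $Q$ be a polynomial of degree at most $p$ whose coefficient tensors have norm at most $C$, and put
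\[
\ell_0(\theta)=\psi(\theta)+\chi(\theta)\,\tau^{p+1}b^3Q(\theta/\tau).
\]
The derivatives of the second term, up to order $p+1$, are at most $Cb^3\tau$.

Form $K$ groups of $\lfloor m/K\rfloor$ agents, and give group $i$ a tensor $X_i$. The group replaces $X_i$ by $0$ if $\|X_i\|>C_0\sqrt h$. Each of its agents has $n'$ records equal to $\ell_0-\beta\chi X_i(\cdot)/\sqrt h$, and all other records in the network equal $\ell_0$. These losses satisfy Assumption~\ref{as:smooth} if $\tau$ is small and $\beta\le c_0$, for a constant $c_0$. Take $n'=\lceil2b\tau n/c_0\rceil\le n$, and choose $\beta\le c_0$ so that $\beta K\lfloor m/K\rfloor n'/(mn)=b\tau$. With $\bar X=\frac1K\sum_iX_i$ we obtain, for $\|\tau y\|\le1$,
\begin{equation}\label{eq:Phi}
\Phi(y):=\tau^{-(p+1)}F(\tau y)=c_p\|y\|^{p+1}+b^3Q(y)-b\bar X(y)/\sqrt h.
\end{equation}
For $\|\theta\|\ge1$ we have $\|\nabla F(\theta)\|\ge c-Cb^3\tau>\alpha$. Hence every $(\alpha,M)$-minimum $\tau y$ lies in the unit ball and satisfies
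\begin{equation}\label{eq:scaled}
\|\nabla\Phi(y)\|\le1,\qquad \Phi(y)\le\Phi(y')+\|y'-y\|+M\|y'-y\|^{p+1}\quad\text{for all }y'.
\end{equation}
In both constructions below, the set $\{\|\nabla\Phi\|\le1\}$ is bounded independently of $\tau$ and $d$. It contains the global minimizers of the coercive function $\Phi$. Thus $F(0)-\inf F=O(\tau^{p+1})\le\alpha$, as required.

\emph{Step 2: what privacy implies.}
Let $P_X$ be the law of the transcript for $X=(X_1,\dots,X_K)$, and let $X'$ arise by setting some of the $X_i$ to zero. Then $\ln(dP_X/dP_{X'})$ is a sum with one term for each agent whose data changed. The $P_X$-expectation of an agent's term is the divergence caused by changing that agent alone, which is at most $n'^2\rho$. Therefore
\begin{equation}\label{eq:KL}
\KL(P_X\|P_{X'})\le I:=mn'^2\rho.
\end{equation}
Since $n'=O(1+n\tau)$, it remains to show that $I=\Omega(d^p)$ for $p\ge4$ and $I=\Omega(d^2)$ for $p=3$.

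\emph{Step 3: the case $p\ge4$.}
We use the code of Appendix~A. It depends on a large constant $N$ and a large even integer $q$, and has $h=N^3q$. It is given by two bilinear maps $R_1,R_2$ of norm at most $2$. A codeword is a tensor
\[
V=u_1\otimes\dots\otimes u_p,\qquad u_l=R_2(w_l,z_l^3),\qquad w_l=R_1(z_l^1,z_l^2),
\]
where the $z_l^j$ are unit vectors in $\R^{Nq}$. Denote the set of codewords by $\mathcal V$, and the law of $V$ for independent uniform $z_l^j$ by $\pi$.

Let $y$ consist of free blocks $z_l^1,z_l^2,z_l^3,w_l,u_l$ for $l\le p$, and at least one spare coordinate. Take $q$ as large as $d$ allows, so that $h\ge cd$. With $R^2=11p$ define
\begin{align*}
Q(y)={}&\sum_{l=1}^p\Big[\sum_{j=1}^3(\|z_l^j\|^2-1)^2+\|w_l-R_1(z_l^1,z_l^2)\|^2+\|u_l-R_2(w_l,z_l^3)\|^2\Big]\\
&+C'(\|y\|^2-R^2)^2(1+\|y\|^2)^{\lfloor p/2\rfloor-2}.
\end{align*}
This has degree at most $p$ because $p\ge4$. For a large constant $C'$ we have $\langle y,\nabla Q(y)\rangle\ge\|y\|^{p-1}$ whenever $\|y\|\ge2R$. For such $y$ and large $b$, the inequality of arithmetic and geometric means gives
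\[
\langle y,\nabla\Phi(y)\rangle\ge c_p\|y\|^{p+1}+b^3\|y\|^{p-1}-Cb\|y\|^p\ge\tfrac12b^3\|y\|^{p-1}>\|y\|.
\]
So $\|\nabla\Phi(y)\|\le1$ forces $\|y\|<2R$.

Draw $V\sim\pi$ and independent standard Gaussian tensors $G_i$, and set
\begin{equation}\label{eq:planted}
X_i=G_i+\kappa V,\qquad \kappa^2=q/80,\qquad K=\lceil C_1N\rceil.
\end{equation}
By \eqref{eq:gnorm}, Lemma~\ref{lem:code}(a) and Markov's inequality, we can fix $C_1=C_1(p)$ so that, with probability at least $9/10$, no $X_i$ is replaced by zero and
\begin{equation}\label{eq:noise}
\sup_{V'\in\mathcal V}|\langle\bar X-\kappa V,V'\rangle|\le C\sqrt{Nq/K}\le\kappa/10.
\end{equation}
Now fix $N$ large enough for Lemmas~\ref{lem:code} and~\ref{lem:info}.

Suppose this event occurs and $y$ satisfies \eqref{eq:scaled}. The blocks that define $V$ have total squared norm at most $R^2$. Using the spare coordinate, we complete them to a point $y'$ with $\|y'\|=R$ and $Q(y')=0$. By \eqref{eq:Phi} and \eqref{eq:scaled},
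\[
b^3Q(y)-b\bar X(y)/\sqrt h\le-b\langle\bar X,V\rangle/\sqrt h+C.
\]
This gives both $Q(y)\le C/b^2$ and $\bar X(y)\ge\langle\bar X,V\rangle-C\sqrt h/b$.

Let $\widehat V$ be the codeword obtained by normalizing the blocks $z_l^j$ of $y$. Since $Q(y)\le C/b^2$, each block $u_l$ is within $C/b$ of the corresponding factor of $\widehat V$. Hence $\langle\bar X,\widehat V\rangle\ge\langle\bar X,V\rangle-C\sqrt h/b$. As $h=80N^3\kappa^2$, we can fix $b$ so that the last term is at most $\kappa/10$. Then \eqref{eq:noise} and Lemma~\ref{lem:code}(a) give
\[
\langle V,\widehat V\rangle\ge\|V\|_F^2-3/10\ge1/2.
\]
The transcript thus determines such a $\widehat V$ with probability at least $2/5$. By Lemma~\ref{lem:info} in Appendix~B, this requires $I=\Omega(h^p)=\Omega(d^p)$.

\emph{Step 4: the case $p=3$.}
Take $Q=0$ and $h=\lfloor d/3\rfloor$. Let $\Q$ be the law under which the $X_i$ are independent standard Gaussian tensors. For $j=(j_1,j_2)\in\{1,\dots,h\}^2$, let $\Q_j$ be the same law, except that the fibers $X_{i,j}=(X_i)_{j_1,j_2,\cdot}$ all equal one standard Gaussian vector $g$. Let $K=\lceil C_0^2b^2\rceil$. Under $\Q_j$, with probability tending to $1$ as $h\to\infty$, no tensor is replaced by zero, $\sqrt h/2\le\|g\|\le2\sqrt h$, and
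\[
\Phi(y)=c_p\|y\|^4-S(y)-D(y),\qquad S(y)=b\,(u_1)_{j_1}(u_2)_{j_2}\langle g,u_3\rangle/\sqrt h,
\]
where $D$ is a cubic form with $|D(y)|\le\|y\|^3$.

The inequality $\langle y,\nabla\Phi(y)\rangle\le\|y\|$ always gives $\|y\|\le Cb$. If $|S(y)|\le1$, it gives $\|y\|\le C$ and hence $\Phi(y)\ge-C$. But the point $y'$ with blocks $(e_{j_1},e_{j_2},g/\|g\|)$, where $e_j$ now denotes a coordinate vector, has $\Phi(y')\le C-b/2$. This contradicts \eqref{eq:scaled} for large $b$. A correct output therefore has $|S(y)|>1$, so $|(u_1)_{j_1}(u_2)_{j_2}|\ge c/b^2$. At most $Cb^8$ pairs have this property, so the output places $j$ in a list of constant size.

Under $\Q$, such a list contains an independent uniform $j$ with probability $O(h^{-2})$. The total variation distance $\Delta_j$ between the transcript laws under $\Q_j$ and $\Q$ must therefore average at least $1/3$ over $j$.

Under $\Q$ the $X_i$ are conditionally independent given the transcript $\Pi$, because its likelihood factors over the groups. Let $\varphi_{i,j}$ be the conditional density of $X_{i,j}$ given $\Pi$, relative to the Gaussian law. The likelihood ratio of $\Pi$ between $\Q_j$ and $\Q$ is
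\[
\E_g\prod_i\varphi_{i,j}(g)\ge1-\sum_i\E_g(1-\varphi_{i,j}(g))_+.
\]
Pinsker's inequality gives $\Delta_j\le\sum_i\sqrt{\mathsf I(X_{i,j};\Pi)/2}$, where $\mathsf I$ is mutual information under $\Q$. The fibers are independent, so $\sum_{i,j}\mathsf I(X_{i,j};\Pi)\le\mathsf I(X;\Pi)\le I$ by \eqref{eq:KL}. Hence $1/3\le\sqrt{KI/(2h^2)}$, and $I=\Omega(d^2)$.
\end{proof}

Theorems~\ref{th:main}, \ref{th:privacy} and~\ref{th:lower} combine as follows.

\begin{corollary}
Let $p\ge4$, $M=3$, $\alpha\le\alpha_0$, $m\ge m_0$ and $d\ge d_0$. Let $\rho^*$ be the infimum of the budgets with which an $(\alpha,3)$-minimum of order $p$ can be found with probability $1/2$ under Assumptions~\ref{as:smooth}--\ref{as:W}.
\begin{enumerate}
\item For fixed $\alpha$ and $B\ge\alpha$, we have $\rho^*=\Theta\big(d^p/(mn^2)\big)$ uniformly in $d,m,n$.
\item If $B=\alpha$, $d\ge\alpha^{-2/p}$ and $n\ge\alpha^{-1/p}$, then $\rho^*=\Theta\big(d^p/(mn^2\alpha^{2/p})\big)$, with constants that depend only on $p$.
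\end{enumerate}
\end{corollary}

\begin{remark}
This cost comes from decentralization. In the hard instances a global minimizer lies in the unit ball. A trusted curator can apply the exponential mechanism \cite{MT} to a grid in that ball, and obtain $F(\theta)\le\inf F+\alpha^2/8$ once $mn\sqrt\rho\ge Cd\alpha^{-2}\ln(1/\alpha)$. Such a point satisfies \eqref{eq:cert} for every $p$. With one record per agent and fixed $\alpha,\rho$, the curator needs $O(d)$ agents, whereas the network needs $\Theta(d^p)$ for $p\ge4$.
\end{remark}

\section{Conclusions}

A network can avoid saddle points of any fixed order while keeping its whole transcript private. At fixed accuracy, the budget needed for order $p\ge4$ is $\Theta(d^p/(mn^2))$. At high accuracy, every order is attained at the rate known for first-order stationarity.

The gap between $d^2$ and $d^3$ for $p=3$ remains open, because our code is enforced by a quartic penalty. We have not shown that the factor $B/\alpha$ in \eqref{eq:budget} is necessary. The lower bound concerns the quantitative condition \eqref{eq:cert} with constant $M$, which also excludes shallow local minima, and it does not cover protocols that use secure channels or computational cryptography. For $p\ge4$ our algorithm has polynomial communication but is not claimed to run in polynomial time.

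\section*{Appendix A}

We use three standard facts about Gaussian vectors \cite{Vershynin,Ledoux}.
\begin{itemize}
\item[(G1)] If a set has standard Gaussian measure at least $1/2$, the points at distance more than $t$ from it have measure at most $e^{-t^2/2}$. In particular, for a linear map $A$ and standard Gaussian $g$, the $L^q$ norm of $\|Ag\|$ is at most $\|A\|_F+C\sqrt q\|A\|$.
\item[(G2)] Let $A$ be an $n_1\times n_2$ standard Gaussian matrix. Then $\|A\|\le\sqrt{n_2}+2\sqrt{n_1}$ with probability at least $1-e^{-n_1/2}$. For every set $T$ of unit vectors, $\E\sup_{x\in T}|\|Ax\|-\sqrt{n_1}|\le C\,\E\sup_{x\in T}|\langle g,x\rangle|$.
\item[(G3)] (Sudakov--Fernique.) Applying an $L$-Lipschitz map to a set $T$ multiplies $\E\sup_{x\in T}\langle g,x\rangle$ by at most $L$.
\end{itemize}

\begin{lemma}\label{lem:code}
For all large integers $N$ and large even $q$, with $h=N^3q$, there are bilinear maps $R_1:\R^{Nq}\times\R^{Nq}\to\R^{N^2q}$ and $R_2:\R^{N^2q}\times\R^{Nq}\to\R^h$ of norm at most $2$ for which the code $(\mathcal V,\pi)$ of Step~3 has the following properties. The constants do not depend on $N$ or $q$.
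\begin{itemize}
\item[(a)] $0.9\le\|V\|_F\le1.1$ on $\mathcal V$, and $\E\sup_{V\in\mathcal V}|\langle G,V\rangle|\le C\sqrt{Nq}$.
\item[(b)] $\pi(\langle V,V'\rangle\ge1/2)\le e^{-q}$ for every $V'\in\mathcal V$.
\item[(c)] If $\|E\|\le2C_0\sqrt h$ and $\|E\|_F\le N^{-3/2}h^{p/2}$, then $\pi(\langle E,V\rangle>CN^{-3/2}\sqrt q)\le e^{-q}$.
\end{itemize}
\end{lemma}

\begin{proof}
Each map has the form $R:\R^k\times\R^{Nq}\to\R^{Nk}$ with $k\in\{Nq,N^2q\}$. Draw its entries independently from $N(0,1/(Nk))$. Apply (G2) to $R$, viewed as a matrix acting on $\R^k\otimes\R^{Nq}$, with $T$ the set of unit rank-one tensors. We obtain a realization whose matrix norm is at most $2\sqrt q$ and which satisfies
\begin{equation}\label{eq:iso}
\big|\|R(v,z)\|-\|v\|\|z\|\big|\le CN^{-1/2}\|v\|\|z\|\qquad\text{for all }v,z.
\end{equation}
This gives the first part of (a). The second follows from (G3), since $\mathcal V=-\mathcal V$ is a $C$-Lipschitz image of $3p$ unit spheres in $\R^{Nq}$.

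Call a random vector $v\in\R^k$ \emph{$\gamma$-flat} if $\|\langle x,v\rangle\|_{L^q}\le\gamma\|x\|\sqrt{q/k}$ for all $x$. A uniform unit vector is $1$-flat. If $v$ is $\gamma$-flat and $A$ is a linear map, then
\begin{equation}\label{eq:flat}
\big\|\,\|Av\|\,\big\|_{L^q}\le C\gamma k^{-1/2}\big(\|A\|_F+\sqrt q\|A\|\big).
\end{equation}
To see this, compute the $L^q$ norm of $\langle g,Av\rangle$ in two ways. Integrating first over $g$ shows that it is at least $c\sqrt q$ times the left side. Integrating first over $v$ and using (G1) bounds it by $\gamma\sqrt{q/k}\,(\|A\|_F+C\sqrt q\|A\|)$.

Let $v\in\R^k$ be $\gamma$-flat and let $z$ be an independent uniform unit vector. For a unit vector $x$, write $\langle x,R(v,z)\rangle=\langle z,A_xv\rangle$. Then $\|A_x\|\le2$ by \eqref{eq:iso}, and $\|A_x\|_F\le2\sqrt q$ by the bound on the matrix norm. So \eqref{eq:flat} gives
\[
\|\langle x,R(v,z)\rangle\|_{L^q}\le N^{-1/2}\,C\gamma\sqrt{q/k}.
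\]
That is, $R(v,z)\in\R^{Nk}$ is $C\gamma$-flat. Applying this twice shows that each $u_l\in\R^h$ is $C$-flat. Note that $\sqrt{q/h}=N^{-3/2}$.

If $\langle V,V'\rangle\ge1/2$, then $|\langle u_1,u_1'\rangle|\ge1/4$ by \eqref{eq:iso}. This inner product has $L^q$ norm at most $CN^{-3/2}$, so Markov's inequality gives (b).

For (c), let $E_j$ be the tensor of order $j$ obtained by contracting $E$ with $u_{j+1},\dots,u_p$, and put $\phi_j=h^{-j/2}\|E_j\|_F$. We have $\phi_p\le N^{-3/2}$ and $\|E_j\|\le C\sqrt h$. For $j\ge2$, the linear map $u_j\mapsto E_{j-1}$ has Frobenius norm $\|E_j\|_F$. By \eqref{eq:frob}, its operator norm with respect to the Frobenius norm on the image is at most $Ch^{(j-1)/2}$. Conditioning on $u_{j+1},\dots,u_p$ and using \eqref{eq:flat}, we get
\[
\|\phi_{j-1}\|_{L^q}\le C\big(\|\phi_j\|_{L^q}+N^{-3/2}\big).
\]
Finally, flatness of $u_1$ gives $\|\langle E,V\rangle\|_{L^q}\le C\sqrt q\,\|\phi_1\|_{L^q}\le CN^{-3/2}\sqrt q$. Markov's inequality gives (c).
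\end{proof}

\section*{Appendix B}

The next proof stops the protocol as soon as one group has made the true codeword noticeably more likely. Truncated likelihood ratios were used for query lower bounds in \cite{SER}.

\begin{lemma}\label{lem:info}
Let $C_1$ be fixed, let $N$ be sufficiently large, and let $q$ be sufficiently large given $N$. Draw $X$ as in \eqref{eq:planted} and put $J=N^{-3}h^p/4$. If a protocol satisfies \eqref{eq:KL} with $I+1\le J/(100K)$, then every function $\widehat V\in\mathcal V$ of its transcript has $\Pr(\langle V,\widehat V\rangle\ge1/2)\le1/10$.
\end{lemma}

\begin{proof}
Let $\Q$ be the law under which $V\sim\pi$ and the $X_i$ are standard Gaussian, all independent. Unmarked expectations are taken under $\Q$. The law \eqref{eq:planted} has density $\prod_ie_V(X_i)$ with respect to $\Q$, where
\[
e_V(X)=\exp\big(\kappa\langle X,V\rangle-\kappa^2\|V\|_F^2/2\big).
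\]
Put $\delta=e^{-q/40}$, $A=\delta^{-1/K}/2$ and $\bar e_V=\min\{e_V,\delta^{-9}\}$. For every fixed $V$ we have $\E e_V=1$, $\E e_V^2\le\delta^{-1}$ and $\E(e_V-\bar e_V)\le\delta^8$.

\emph{Step 1: stopping times.}
Let $\Pi_t$, $t\le T$, denote the first $t$ messages. Let $L_{i,t}$ be the likelihood ratio of the messages of group $i$ in $\Pi_t$, for input $X_i$ against input $0$. Let $\zeta_i$ be the largest $t\le T$ such that $L_{i,t'}\le e^J$ for all $t'\le t$. When group $i$ actually uses input $0$, this ratio is a martingale of mean one, so it ever exceeds $e^J$ with probability at most $e^{-J}$. Data processing in \eqref{eq:KL} therefore gives, for every $X$,
\begin{equation}\label{eq:zeta}
P_X(\zeta_i<T)\le(I+1)/J\le1/(100K).
\end{equation}

For each codeword $V$ define
\[
Z_{i,t}(V)=\E\big[e_V(X_i)\mathbf 1\{t\le\zeta_i\}\,\big|\,\Pi_t\big],\qquad t_i(V)=\min\{t:Z_{i,t}(V)>2A\},
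\]
with $\min\emptyset=\infty$. The likelihood of $\Pi_t$ factors over the groups. Hence under $\Q$ the $X_i$ are conditionally independent given $\Pi_t$, and $Z_{i,t}$ changes only when group $i$ speaks. We will prove
\begin{equation}\label{eq:key}
\Q(t_i(V)\le T)\le4\delta^8.
\end{equation}

\emph{Step 2: a concentration estimate.}
Fix deterministic sets $S_0\subseteq\dots\subseteq S_T\subseteq\mathcal V$. Put $\mathcal K=\{X:\|X\|\le C_0\sqrt h\}$ and
\[
H_t(X)=\int_{S_t}(\bar e_V(X)-A)\,d\pi(V).
\]
We claim that a standard Gaussian tensor $X$ satisfies
\begin{equation}\label{eq:conc}
\Pr\big(X\in\mathcal K\text{ and }H_t(X)>\delta^8\text{ for some }t\big)\le e^{-2J}.
\end{equation}

For $0\le j\le q$, let $S^{(j)}$ be the largest $S_t$ of measure at most $2^{-j}$, or the empty set if there is none. Let $\mathcal A$ be the set of $X'\in\mathcal K$ with $\sum_j2^j\int_{S^{(j)}}\bar e_V(X')\,d\pi\le4(q+1)$. By Markov's inequality and \eqref{eq:gnorm}, this closed set has Gaussian measure at least $1/2$. For $X'\in\mathcal A$ and every $t$,
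\[
\int_{S_t}\bar e_V(X')\,d\pi\le8(q+1)\big(\pi(S_t)+2^{-q}\big).
\]
By (G1), outside an event of probability $e^{-2J}$ there is $X'\in\mathcal A$ with $\|X-X'\|_F\le N^{-3/2}h^{p/2}$. If also $X\in\mathcal K$, then Lemma~\ref{lem:code}(c) applies to $X-X'$.

Because $K=\lceil C_1N\rceil$ grows more slowly than $N^{3/2}$, we have $CN^{-3/2}\sqrt q\le\kappa/K$ for large $N$. So outside a set of codewords of measure $e^{-q}=\delta^{40}$,
\[
\bar e_V(X)\le e^{\kappa^2/K}\bar e_V(X')=\delta^{-1/(2K)}\bar e_V(X').
\]
For large $q$ we have $8(q+1)\delta^{-1/(2K)}\le A$. Consequently $H_t(X)\le A2^{-q}+\delta^{31}\le\delta^8$ for all $t$, which proves \eqref{eq:conc}.

\emph{Step 3: proof of \eqref{eq:key}.}
Now take $S_t=\{V:t_i(V)\le t\}$, which is determined by $\Pi_t$. Let $\nu$ be the first $t$ with $X_i\in\mathcal K$ and $H_t(X_i)>\delta^8$. If group $i$ runs the protocol on input $0$, these sets are independent of $X_i$, and \eqref{eq:conc} bounds the probability of $\nu\le T$ by $e^{-2J}$. On the event $\nu\le\zeta_i$ we have $L_{i,\nu}\le e^J$. Changing measure at time $\nu$ gives $\Q(\nu\le\zeta_i)\le e^{-J}$. Since $H_t\le\delta^{-9}$ always,
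\[
\E H_{\zeta_i}(X_i)\le\delta^8+\delta^{-9}(e^{-h}+e^{-J})\le3\delta^8.
\]
On the other hand, $Z_{i,t_i}>2A$ when $t_i\le T$. Therefore
\begin{align*}
A\,\Q(t_i\le T)&\le\E\big[(Z_{i,t_i}-A)\mathbf 1\{t_i\le T\}\big]\\
&\le\E\big[(e_V(X_i)-A)\mathbf 1\{t_i\le\zeta_i\}\big]\le\delta^8+\E H_{\zeta_i}(X_i).
\end{align*}
The last step integrates over $V$, which under $\Q$ is independent of $(X,\Pi_T)$. As $A\ge1$, \eqref{eq:key} follows.

\emph{Step 4: return to the law \eqref{eq:planted}.}
Let $t_*=\min_it_i(V)$. By conditional independence, any event $\mathcal E$ determined by $(V,\Pi_t)$ satisfies
\[
\Pr(\mathcal E\text{ and }\zeta_i\ge t\text{ for all }i)=\E\Big[\mathbf 1_{\mathcal E}\prod_iZ_{i,t}(V)\Big].
\]
At time $t_*$ only one factor exceeds $2A$, and $(2A)^K=\delta^{-1}$. Also $\E[Z_{i,t_i}^2\mathbf 1\{t_i\le T\}]\le\E e_V^2\le\delta^{-1}$. Cauchy--Schwarz and \eqref{eq:key} give
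\[
\Pr(t_*\le T\text{ and all }\zeta_i=T)\le\delta^{-1}\sum_i\E\big[Z_{i,t_i}\mathbf 1\{t_i\le T\}\big]\le2K\delta^{5/2}.
\]
If $t_*=\infty$, all factors are at most $2A$ at time $T$. Lemma~\ref{lem:code}(b) then gives
\[
\Pr\big(\langle V,\widehat V\rangle\ge1/2,\ t_*=\infty,\text{ and all }\zeta_i=T\big)\le\delta^{-1}e^{-q}.
\]
Together with \eqref{eq:zeta}, the probability of $\langle V,\widehat V\rangle\ge1/2$ is at most $1/100+2K\delta^{5/2}+\delta^{39}\le1/10$.
\end{proof}

\end{document}
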